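# Multinomial Logistic Regression with More Categories than Observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The coefficients of a multinomial logistic regression cannot all be estimated once the number of categories $k$ exceeds the sample size $n$. We determine how large $k$ may be for two other targets: the distribution of the slope vectors over the categories, and the explained deviance (the mutual information between covariates and label). The covariates are bounded and of fixed dimension, and their distribution is unknown and not supported on a hyperplane. The slopes are bounded by a known constant, and the intercepts are arbitrary.

We prove a dichotomy. If the covariate support is a set of uniqueness for Laplace transforms, as it is when the covariates have a density, both targets can be estimated uniformly consistently if and only if $k=o(n^2)$. For every other support, both can be estimated when $k=o(n)$, and neither can when $k\ge n^{1+\delta}$, provided the slope bound is large enough.

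We also find the minimax rates when the covariate distribution has an absolutely continuous component and $n^{1+\delta}\le k=o(n^2)$. With $N=n^2/k$, they are $\log\log N/\log N$ for the slope distribution, $\exp\{-\Theta(\log N/\log\log N)\}$ for the explained deviance, and $N^{-1/2+o(1)}$ for the log-partition function.

**Key words and phrases:** Diverging number of categories; Laplace transform; Minimax rate; MLR; Mutual information; Repeated labels

## 1. Introduction

Multinomial logistic regression (MLR) is the standard model for a categorical response. Its high-dimensional theory usually keeps the number of categories $k$ fixed (Tan and Bellec, 2023; Asgari et al., 2025). Fu et al. (2023) let $k$ grow. With $d$ covariates and $n$ observations, they state consistency of the maximum likelihood estimator when $dk=o(n)$, and asymptotic normality when $dk=o(\sqrt n)$.

Their motivating applications, such as photo keywords and web taxonomies, produce new categories as data accumulate. In such data most categories may be seen once or never, and their coefficients cannot be estimated. One can still ask how strongly the covariates affect the response, and how their effects are distributed over the categories. We study when these questions have answers, for fixed $d$ and bounded covariates and slopes.

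Our first aim is to find the largest admissible $k$. We consider the distribution $\mu$ of the slope vectors and the mutual information $I$ between the covariates and the label. For continuous covariates, both can be estimated exactly when $k=o(n^2)$. The covariate distribution need not be known, and the category frequencies may be arbitrarily unequal. This range includes samples in which, with probability tending to one, no category appears three times. In contrast, $I$ is the difference of two entropies, and each of them needs at least of order $k/\log k$ observations (Valiant and Valiant, 2011; Wu and Yang, 2016).

Our second aim is to identify the designs that permit this. The critical exponent of $k$ is either 2 or 1, and it depends only on the support of the covariates. It is 2 when no nonzero Laplace transform vanishes on the support. Otherwise it is 1, once the slope bound is large enough. A single dummy variable, or a squared term next to its main effect, lowers the exponent from 2 to 1 for every slope bound.

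Our third aim is to obtain optimal rates when the covariate distribution has an absolutely continuous component. The effective sample size is the number of repeated labels, which is at least of order $\min(n,n^2/k)$. We prove upper bounds for every $k$, and matching lower bounds for $k\ge n^{1+\delta}$. We also show that the Bayes rule for classifying new categories from a few examples each can be learned from pairs alone.

Several earlier results concern targets that are easier to estimate than the underlying parameters. Kong and Valiant (2018) estimate explained variance with fewer observations than covariates. Tian et al. (2017) estimate a distribution of binomial parameters from a few trials each. Hernández and Samengo (2019) use repeated labels in a Bayesian estimator of mutual information, and Hernández (2026) studies the limits of estimating the information between a binary variable and a sparsely sampled categorical one. Zheng and Benjamini (2016) estimate mutual information from classification error under a high-dimensional approximation. To our knowledge, the threshold, the dichotomy and the rates obtained here are new for MLR.

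Section 2 reviews the model and defines the targets. Section 3 introduces the estimator, Section 4 states the theoretical results, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

For a finite signed measure $\sigma$ with compact support, its Laplace transform is $Z_\sigma(x)=\int e^{\beta^\top x}\sigma(d\beta)$. We write $\delta_\beta$ for a point mass, $W_1$ for the Wasserstein distance of order one, and $\mathbf e_1$ for the first coordinate vector. Put $Q=[-1,1]^d$, $\mathcal B=[-B,B]^d$ and
$$D_N=\log N/\log\log N .$$
Positive constants $c$ and $C$ may change from line to line. They never depend on $n$, $k$, or the intercepts and slopes.

## 2. Review of the MLR Model

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. The covariate vector $X$ has distribution $F$ with support $S\subseteq Q$, and
$$P(Y=j\mid X=x)=\frac{e^{\alpha_j+\beta_j^\top x}}{\sum_{l=1}^k e^{\alpha_l+\beta_l^\top x}},\qquad j=1,\dots,k. \tag{2.1}$$
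We allow $k=\infty$. Adding a common vector to every $(\alpha_j,\beta_j)$ leaves (2.1) unchanged, so reference coding, sum-to-zero coding and simplex coding describe the same family (Fu et al., 2023). We normalize so that $p_j=e^{\alpha_j}$ satisfies $\sum_jp_j=1$ and $\sum_jp_j\beta_j=0$.

**Assumption 1.** The dimension $d$ is fixed, and $\beta_j\in\mathcal B$ for all $j$, where $B>0$ is known.

**Assumption 2.** The support $S$ is not contained in a hyperplane.

Assumption 2 makes the normalized parameters identifiable. No condition is placed on the $p_j$. We write $\mathcal P_k(F)$ for the set of models with covariate distribution $F$ and at most $k$ categories that satisfy Assumption 1.

The *slope distribution* and the *log-partition function* are
$$\mu=\sum_jp_j\delta_{\beta_j},\qquad z=z_\mu=\log Z_\mu .$$
Thus $P(Y=j\mid X=x)=p_je^{\beta_j^\top x}/Z_\mu(x)$, with $z(0)=0$ and $\nabla z(0)=0$. The pair $(F,\mu)$ determines the joint law of $(X,\beta_Y)$, and $\nabla z(x)=E(\beta_Y\mid X=x)$. The marginal probability of category $j$ is
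$$\pi_j=p_j\varphi(\beta_j),\qquad \varphi(\beta)=\varphi_{F,\mu}(\beta)=\int \frac{e^{\beta^\top x}}{Z_\mu(x)}F(dx).$$

The *explained deviance* is $I=E\log\{P(Y\mid X)/\pi_Y\}$. It is half the expected reduction in deviance, per observation, from the intercept-only model to the true one. Since $P(Y\mid X)/\pi_Y=e^{\beta_Y^\top X-z(X)}/\varphi(\beta_Y)$,
$$I=I(F,\mu)=\int\{x^\top\nabla z(x)-z(x)\}F(dx)-\int\varphi\log\varphi\,d\mu. \tag{2.2}$$
The right side is defined for any probability measure $\mu$ with compact support, and it is unchanged when $\mu$ is translated.

## 3. Pair-based MLR

Section 3.1 shows how pairs of observations identify $\mu$. Section 3.2 defines the estimator, and Section 3.3 relates it to earlier methods.

### 3.1 Methodology

Given $Y=j$, the covariate has density $e^{\beta_j^\top x}/\{\varphi(\beta_j)Z_\mu(x)\}$ with respect to $F$. Two observations from category $j$ therefore have density
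$$\frac{e^{\beta_j^\top(x+x')}}{\varphi(\beta_j)^2Z_\mu(x)Z_\mu(x')} \tag{3.1}$$
with respect to $F\otimes F$. Averaging (3.1) over any collection of categories gives a function of the form
$$K_{\mu,\nu}(x,x')=\frac{Z_\nu(x+x')}{Z_\mu(x)Z_\mu(x')}, \tag{3.2}$$
where $\nu$ is the corresponding average of the measures $\varphi(\beta_j)^{-2}\delta_{\beta_j}$.

Put $A=e^{dB}$, so that $A^{-2}\le\varphi\le A^2$ on $\mathcal B$. Let $\mathcal M$ be the set of probability measures on $\mathcal B$ with mean zero. Let $\mathcal N$ be the set of positive measures on $\mathcal B$ with mass in $[A^{-4},A^4]$. Then $(\mu,\nu)\in\mathcal M\times\mathcal N$.

The measure $\nu$ describes the categories that happened to be repeated, and it may be very different from $\mu$. It can, however, be eliminated.

**Proposition 1.** *For all $(\mu,\nu)\in\mathcal M\times\mathcal N$ and $x\in\mathbb R^d$,*
$$\nabla z_\mu(x)=(\nabla_{x'}-\nabla_x)\log K_{\mu,\nu}(x,x')\big|_{x'=0}. \tag{3.3}$$
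*In particular, the function $K_{\mu,\nu}$ on $\mathbb R^{2d}$ determines $\mu$.*

Every category enters the denominator of (2.1), whether or not it is observed. This is why the repeated categories carry information about all the others.

### 3.2 Minimum Contrast Estimation

Among the first $n_1=\lfloor n/2\rfloor$ observations, pair off those with the same label in order of appearance, using each observation at most once. Let $U_1,\dots,U_M\in Q^2$ be the resulting covariate pairs. Arrange the covariates of the next $2M$ observations into pairs $V_1,\dots,V_M$, ignoring their labels. Define
$$\mathcal L(K)=\frac1M\sum_{i=1}^M\{K(V_i)^2-2K(U_i)\}. \tag{3.4}$$

For $M\ge2$, fix a smallest set $\Theta_M\subset\mathcal M\times\mathcal N$ whose functions (3.2) approximate every function (3.2) within $1/M$, uniformly on $Q^2$. Lemma 2 shows that $\log|\Theta_M|\le C(\log M)^{d+1}$. Let $(\hat\mu,\hat\nu)$ minimize $\mathcal L(K_{\mu,\nu})$ over $\Theta_M$, and let $\hat\mu=\delta_0$ if $M\le1$. Finally, with $F_n$ the empirical distribution of the covariates, put
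$$\hat z=z_{\hat\mu},\qquad \hat I=I(F_n,\hat\mu).$$
These estimators use neither $F$ nor $k$.

Their accuracy is governed by
$$N_n=\sum_j\min(n\pi_j,\;n^2\pi_j^2),$$
which has the order of the expected number of repeated labels.

**Proposition 2.** *Every model with at most $k$ categories has $N_n\ge\min\{n/2,\;n^2/(4k)\}$.*

### 3.3 Comparison with Related Methods

The representation of the class-conditional laws as tilts of one base measure is the density ratio model of Anderson (1979). Identity (3.3) uses the sufficiency of $x+x'$, as conditional likelihood does (Andersen, 1970). It is an analogue, for exponential tilts, of the identification of a convolution model from pairs by Kotlarski (1967). Vandermeulen and Scott (2019) study identification of finite nonparametric mixtures from grouped samples. The contrast (3.4) is the least squares density ratio criterion of Kanamori et al. (2009).

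Our lower bounds use Poissonization and priors with matching moments, following Cai and Low (2011) and Wu and Yang (2016). The rate $\log\log N/\log N$ also arises for compactly supported Gaussian mixing distributions (Wu and Yang, 2020), and our passage from moments to $W_1$ is the standard one. The ingredients specific to MLR are the identity (3.3), its stability, and priors under which labels seen only once carry no information.

## 4. Theoretical Properties

We first find the critical number of categories, then the optimal rates, and then give a consequence for classification.

### 4.1 The Critical Number of Categories

**Definition 1.** A set $S\subset\mathbb R^d$ is a *set of uniqueness* if the only compactly supported finite signed measure $\sigma$ with $Z_\sigma=0$ on $S$ is $\sigma=0$.

Laplace transforms are entire. Hence every set of positive Lebesgue measure is a set of uniqueness, and so is every infinite subset of $[-1,1]$ when $d=1$. The zero set of a nonzero polynomial is not a set of uniqueness.

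Call a target *estimable along* $(k_n)$ if some estimator has maximal risk over $\mathcal P_{k_n}(F)$ tending to zero. The loss is $W_1$ for $\mu$ and absolute error for $I$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and fix $F$. The following statements hold for each of the targets $\mu$ and $I$.*

*(a) If $S$ is a set of uniqueness, the target is estimable along $(k_n)$ if and only if $k_n=o(n^2)$. The estimators of Section 3.2 are then uniformly consistent.*

*(b) If $S$ is not a set of uniqueness, the target is estimable when $k_n=o(n)$. There is a constant $B_0=B_0(S)$ such that, for $B\ge B_0$ and every $\delta>0$, it is not estimable when $k_n\ge n^{1+\delta}$. If $S$ lies in the zero set of a nonzero polynomial, this holds for every $B>0$.*

*The positive statements use estimators that do not know $F$. The negative statements hold even if $F$ is known.*

**Remark 1.** Part (b) applies when a covariate is binary, when a square or an interaction is included with its main effects, and when the covariate vectors have constant length. The slopes are identifiable in all these cases. The obstruction is that a change in $\mu$ can be offset by a change in the intercepts, so that it is invisible in groups of any prescribed size.

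**Remark 2.** The submodel with all slopes zero contains every distribution of $Y$ on $k$ points. Hence neither the entropy of $Y$ nor its conditional entropy given $X$ is estimable when $k\ge n^{1+\delta}$ (Wu and Yang, 2016). By part (a), their difference is estimable throughout $k=o(n^2)$.

### 4.2 Minimax Rates

For rates we use a quantitative condition on $F$.

**Assumption 3.** There are a constant $c_0>0$ and a Borel set $\mathcal E\subseteq Q$ of Lebesgue measure at least $c_0$, such that $F$ is at least $c_0$ times Lebesgue measure on $\mathcal E$.

Every $F$ with a nonzero absolutely continuous component satisfies Assumption 3 for some $c_0$. No smoothness is required, and $\mathcal E$ need not be known.

**Theorem 2.** *Suppose Assumptions 1 and 3 hold. There are constants $c,C,N_0$, depending only on $(d,B,c_0)$, such that whenever $N_n\ge N\ge N_0$,*
$$E\sup_{Q}|\hat z-z|\le N^{-1/2}e^{CD_N},\qquad E\,W_1(\hat\mu,\mu)\le \frac{C}{D_N},\qquad E|\hat I-I|\le e^{-cD_N}.$$

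The number of categories may be infinite in Theorem 2. The next result shows that the three bounds are sharp.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and fix $F$ and $\delta>0$. There are constants $c,C,N_0$, depending only on $(F,B,\delta)$, with the following property. If $k\ge n^{1+\delta}$ and $N=n^2/k\ge N_0$, then all estimators $\tilde z,\tilde\mu,\tilde I$ satisfy*
$$\sup_{\mathcal P_k(F)}E\sup_Q|\tilde z-z|\ge cN^{-1/2},\qquad \sup_{\mathcal P_k(F)}E\,W_1(\tilde\mu,\mu)\ge\frac c{D_N},\qquad \sup_{\mathcal P_k(F)}E|\tilde I-I|\ge e^{-CD_N}.$$

Together with Proposition 2, these theorems give the minimax rates.

**Corollary 1.** *Suppose Assumptions 1 and 3 hold, $n^{1+\delta}\le k=o(n^2)$ for a fixed $\delta>0$, and $N=n^2/k$. The minimax risks over $\mathcal P_k(F)$ are*
$$N^{-1/2+o(1)}\ \text{ for } z,\qquad \Theta\!\left(\frac{\log\log N}{\log N}\right)\ \text{ for }\mu,\qquad \exp\left\{-\Theta\!\left(\frac{\log N}{\log\log N}\right)\right\}\ \text{ for } I.$$

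Thus the normalizer in (2.1), a sum over categories that may be almost all unobserved, can be estimated at nearly the parametric rate in $N$. The rate for the explained deviance is faster than every power of $1/\log N$ and slower than every power of $1/N$.

### 4.3 Classification of New Categories

Fix integers $r\ge2$ and $m\ge1$, and consider the following task, independent of the training sample. Draw $r$ labels independently from $(\pi_j)$. For the $l$th draw, observe $m$ covariate vectors from its category, with sum $s_l$. Then observe a test vector $x$ from the category of a uniformly chosen draw, and guess which draw was chosen.

The Bayes rule maximizes $\Psi(s_l,x)$ over $l$, where
$$\Psi(s,x)=\frac{\int e^{\beta^\top(s+x)}\varphi(\beta)^{-m}\mu(d\beta)}{\int e^{\beta^\top s}\varphi(\beta)^{1-m}\mu(d\beta)}.$$
Define $\hat\Psi$ by substituting $\hat\mu$ and $\varphi_{F_n,\hat\mu}$.

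**Corollary 2.** *Under the conditions of Theorem 2, the rule that maximizes $\hat\Psi(s_l,x)$ has expected excess error at most $C_me^{-cD_N}$, where $C_m$ depends only on $(m,d,B,c_0)$.*

The Bayes rule involves the joint law of $m+1$ observations from one category. Corollary 2 shows that it can be learned for every fixed $m$, even if no training category has more than two observations.

## 5. Conclusion

With a fixed number of bounded continuous covariates and bounded slopes, the slope distribution and the explained deviance of an MLR model can be estimated with $k=o(n^2)$ categories, and no more. Whether any polynomial gain over $k=n$ is possible is decided by the covariate support.

Several questions remain. We have not treated a diverging number of covariates. Theorem 1(b) and Theorem 3 leave open the range where $k$ is at least of order $n$ but only $n^{1+o(1)}$. The constant in the exponent of the rate for $I$ is not determined. Finally, our estimator searches a finite set of quasi-polynomial size, and we have not studied faster algorithms or numerical performance.

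## Supplementary Material

Section S1 contains preliminary lemmas, and Section S2 proves the results of Sections 3 and 4. We write $\|\cdot\|_F$ for the norm of $L^2(F\otimes F)$.

### S1. Preliminary Lemmas

We use the following standard facts. The first three follow from results in DeVore and Lorentz (1993), applied one coordinate at a time where necessary. In (A1) and (A2), polynomials have degree at most $L\ge1$ in each variable.

- **(A1)** A polynomial bounded by 1 on a fixed real box is bounded by $C^L$ on any fixed complex polydisc.
- **(A2)** A 1-Lipschitz function on $\mathcal B$ is uniformly within $C/L$ of a polynomial. A function that is holomorphic and bounded by 1 on a fixed complex neighborhood of $\mathcal B$ is uniformly within $Ce^{-cL}$ of a polynomial on $\mathcal B$.
- **(A3)** Let $e_L(g)$ be the error of best uniform approximation of a continuous function $g$ on $[-B/2,B/2]$ by polynomials of degree at most $L$. There are probability measures $\sigma_0,\sigma_1$ on this interval, with equal moments up to order $L$, such that $\int g\,d(\sigma_1-\sigma_0)=2e_L(g)$. Also $e_L(|\cdot|)\ge c/L$.
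- **(A4)** (Brudnyi and Ganzburg, 1973.) Let $V\subset\mathbb R^q$ be a convex body and $\mathcal E\subseteq V$ a set of positive measure. A real polynomial $P$ of total degree at most $L$ satisfies $\sup_V|P|\le(4q|V|/|\mathcal E|)^L\sup_{\mathcal E}|P|$.
- **(A5)** The empirical measure of $m$ independent points with a common law on a fixed box in $\mathbb R^d$ has expected $W_1$ error at most $Cm^{-1/(d+2)}$. On a segment, the error is at most $Cm^{-1/2}$.

The functions $Z_\mu$ and $\varphi$ are bounded above and below, and the integrands in Section 2 are uniformly Lipschitz. Hence, for probability measures $F,F'$ on $Q$ and $\mu,\mu'$ on a fixed box,
$$\sup_Q|z_\mu-z_{\mu'}|+|I(F,\mu)-I(F',\mu')|\le C\{W_1(F,F')+W_1(\mu,\mu')\}. \tag{S1}$$

**Lemma 1.** *For $n\ge4$, $P(M<cN_n)\le C/N_n$.*

*Proof.* Let $T$ be $n_1$ minus the number of distinct labels among $Y_1,\dots,Y_{n_1}$. Then $M\ge T/2$, and
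$$ET=\sum_j\sum_{i=1}^{n_1}\pi_j\{1-(1-\pi_j)^{i-1}\}\ge\frac12\sum_j\pi_j\sum_{i=1}^{n_1}\min\{1,(i-1)\pi_j\}\ge cN_n .$$
Deleting an observation lowers $T$ by one if its label is shared, and otherwise leaves $T$ unchanged. At most $2T$ observations have a shared label. The Efron–Stein inequality gives $\operatorname{Var}T\le2ET$, and Chebyshev's inequality finishes the proof. ∎

**Lemma 2.** *Condition on $Y_1,\dots,Y_{n_1}$ and suppose $M\ge2$. Let $K_0=K_{\mu,\nu}$ be the average of the densities (3.1) of $U_1,\dots,U_M$. Then $\log|\Theta_M|\le C(\log M)^{d+1}$ and, with probability at least $1-2/M$,*
$$\|K_{\hat\mu,\hat\nu}-K_0\|_F^2\le C(\log M)^{d+1}/M .$$

*Proof.* On $2Q$, the transforms of measures in $\mathcal M$ and $\mathcal N$ are within $c/M$ of their Taylor polynomials of degree $L=\lceil C\log M\rceil$. Each polynomial has at most $(L+1)^d$ coefficients, all bounded by $C$. Partition $\mathcal M\times\mathcal N$ by rounding these coefficients to multiples of $M^{-C}$, and take one element of each nonempty cell. The transforms are bounded above and below, so this gives the required approximation and the bound on $|\Theta_M|$.

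Conditionally on the labels, the pairs $U_i$ and $V_i$ are all independent. The $V_i$ have law $F\otimes F$, and each $U_i$ has density at most $C$ with respect to $F\otimes F$. For $K$ of the form (3.2), put
$$\xi_i=(K^2-K_0^2)(V_i)-2(K-K_0)(U_i).$$
The average of the $\xi_i$ is $\mathcal L(K)-\mathcal L(K_0)$, and its expectation is $\|K-K_0\|_F^2$. Also $|\xi_i|\le C$ and $E\xi_i^2\le C\|K-K_0\|_F^2$.

By Bernstein's inequality and a union bound, with probability at least $1-2/M$, every $K$ indexed by $\Theta_M$ satisfies
$$\big|\mathcal L(K)-\mathcal L(K_0)-\|K-K_0\|_F^2\big|\le\tfrac12\|K-K_0\|_F^2+C\log(M|\Theta_M|)/M .$$
Apply this to the minimizer and to an element within $1/M$ of $K_0$. ∎

**Lemma 3.** *Let $\sigma$ be a signed measure on $[-b,b]^q$ with total variation at most $b$. Let $\mathcal E\subseteq[-1,1]^q$ have measure at least $1/b$, and suppose $\int_{\mathcal E}Z_\sigma^2\,dx\le\varepsilon^2$. If $\varepsilon$ is small enough, then $|Z_\sigma|\le\varepsilon e^{CD_{1/\varepsilon}}$ on the complex polydisc of radius 2. The constants depend only on $(b,q)$.*

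*Proof.* Put $L=\lceil2D_{1/\varepsilon}\rceil$, so that $L!\ge1/\varepsilon$ for small $\varepsilon$. The Taylor polynomial $P$ of $Z_\sigma$ of total degree $L$ satisfies $|Z_\sigma-P|\le C^L/L!\le C^L\varepsilon$ on the polydisc. By Chebyshev's inequality, $|P|\le C^L\varepsilon$ on a subset of $\mathcal E$ of measure at least $1/(2b)$. By (A4) and then (A1), the same bound holds on the polydisc with a larger $C$. ∎

Let $\Omega=\{\beta\in\mathbb C^d:\|\operatorname{Re}\beta\|_\infty<2B,\ \|\operatorname{Im}\beta\|_1<1\}$. For $\beta\in\Omega$ and $x\in Q$, we have $\operatorname{Re}e^{\beta^\top x}\ge\cos(1)\,e^{\operatorname{Re}\beta^\top x}$. Hence
$$c\le\operatorname{Re}\varphi\le|\varphi|\le C\quad\text{on }\Omega. \tag{S2}$$

**Lemma 4.** *Let $(\mu,\nu),(\mu',\nu')\in\mathcal M\times\mathcal N$ satisfy $\|K_{\mu,\nu}-K_{\mu',\nu'}\|_F\le\varepsilon$.*

*(a) If $S$ is a set of uniqueness, then $W_1(\mu,\mu')\le\omega_F(\varepsilon)$, where $\omega_F(\varepsilon)\to0$ as $\varepsilon\to0$.*

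*(b) Suppose Assumption 3 holds and $\varepsilon$ is small enough, and put $D=D_{1/\varepsilon}$. Then*
$$\sup_Q\big(|z_\mu-z_{\mu'}|+\|\nabla z_\mu-\nabla z_{\mu'}\|\big)\le\varepsilon e^{CD},\qquad W_1(\mu,\mu')\le C/D,$$
*and $|\int g\,d(\mu-\mu')|\le Ce^{-cD}$ for every $g$ that is holomorphic and bounded by 1 on $\Omega$.*

*Proof.* Write $K$ and $K'$ for the two functions, and define
$$\Xi(x,x')=Z_\nu(x+x')Z_{\mu'}(x)Z_{\mu'}(x')-Z_{\nu'}(x+x')Z_\mu(x)Z_\mu(x').$$
This is the Laplace transform of a signed measure on $[-2B,2B]^{2d}$ with total variation at most $C$. Moreover,
$$K-K'=\frac{\Xi}{Z_\mu(x)Z_\mu(x')Z_{\mu'}(x)Z_{\mu'}(x')}.$$

(a) Suppose first that $\varepsilon=0$. By continuity, $\Xi=0$ on $S\times S$. In each argument separately, $\Xi$ is the Laplace transform of a compactly supported signed measure. Applying Definition 1 twice gives $\Xi\equiv0$, and Proposition 1 gives $\mu=\mu'$. The set $\mathcal M\times\mathcal N$ is weakly compact, and $(\mu,\nu)\mapsto K_{\mu,\nu}$ is continuous into $C(Q^2)$. The claim follows by compactness.

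(b) Assumption 3 gives $\int_{\mathcal E\times\mathcal E}\Xi^2\le C\varepsilon^2$. By Lemma 3 and Cauchy's estimates, $\Xi$ and its gradient are at most $\varepsilon e^{CD}$ on $Q^2$. On $Q^2$, the functions $K$ and $K'$ are bounded below and have bounded gradients. Therefore $\|\nabla\log K-\nabla\log K'\|\le\varepsilon e^{CD}$ there. Identity (3.3) and $z_\mu(0)=z_{\mu'}(0)=0$ give the first assertion.

Next apply Lemma 3 to $\mu-\mu'$, with $\mathcal E=Q$. Cauchy's estimates at the origin give, for every multi-index $a$,
$$\Big|\int\beta^a\,d(\mu-\mu')\Big|\le a!\,\varepsilon e^{CD}.$$
Let $L=\lfloor D/(4d)\rfloor$, so that $(L!)^d\le\varepsilon^{-1/4}$. Let $P$ have degree at most $L$ in each variable. By (A1) and Cauchy's estimates, its coefficients are at most $C^L\sup_{\mathcal B}|P|$ in absolute value. Thus
$$\Big|\int P\,d(\mu-\mu')\Big|\le\varepsilon^{3/4}e^{CD}\sup_{\mathcal B}|P|\le\varepsilon^{1/2}\sup_{\mathcal B}|P|.$$
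The remaining assertions follow from (A2) and the dual formula for $W_1$. ∎

The remaining lemmas serve the lower bounds. Fix $\delta>0$ and put $m_0=\lceil2/\delta\rceil+1$. Let $\Pi_0,\Pi_1$ be probability measures for $(w,\beta)$ on $[1,m_0+1]\times[-B/2,B/2]^d$.

*Prior $i$* draws $(e^{\alpha_j},\beta_j)$, $j=1,\dots,k$, independently from $\Pi_i$. After normalization, the resulting model lies in $\mathcal P_k(F)$. Let $\mathbb P_i$ be the marginal law of the sample under prior $i$. Define
$$Z_i(x)=\int we^{\beta^\top x}d\Pi_i,\qquad \rho_i^{(m)}(x_1,\dots,x_m)=\frac{\int w^me^{\beta^\top(x_1+\dots+x_m)}d\Pi_i}{Z_i(x_1)\cdots Z_i(x_m)},$$
and
$$\eta=\max_{2\le m\le m_0}\ \sup_{S^m}|\rho_0^{(m)}-\rho_1^{(m)}|.$$

**Lemma 5.** *If $k\ge n^{1+\delta}$, then $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le C\eta\,n/\sqrt k+o(1)$. The constant $C$ and the term $o(1)$, as $n\to\infty$, depend only on $(d,B,\delta)$.*

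*Proof.* A Poisson$(2n)$ number of observations is at least $n$ with probability $1-o(1)$. It therefore suffices to bound the distance under Poisson sampling. Put $\lambda=2n/k$, which is at most 1 for large $n$. Given the parameters, the covariates of the $k$ categories form independent Poisson processes with intensities
$$\lambda w_je^{\beta_j^\top x}F(dx)/\bar Z(x),\qquad \bar Z(x)=k^{-1}\sum_lw_le^{\beta_l^\top x}.$$

Replace $\bar Z$ by $Z_i$. The squared Hellinger distance between two Poisson laws is at most that between their intensities, which here is at most $2n\int(\bar Z/Z_i-1)^2dF$. Its prior mean is at most $Cn/k$. Hence the replacement changes the marginal law by $o(1)$ in total variation.

After the replacement, the $k$ processes are independent and identically distributed. Put $\varphi_i(\beta)=\int e^{\beta^\top x}Z_i(x)^{-1}F(dx)$. On configurations of $m$ points, one process has the following density with respect to $F^{\otimes m}/m!$:
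$$J_i^{(m)}=\lambda^m\int\frac{w^me^{\beta^\top(x_1+\dots+x_m)}}{Z_i(x_1)\cdots Z_i(x_m)}\,e^{-\lambda w\varphi_i(\beta)}d\Pi_i=\sum_{l\ge0}\frac{(-1)^l\lambda^{m+l}}{l!}\int\rho_i^{(m+l)}\,dF^{\otimes l}.$$
The last integral is over the final $l$ arguments.

Now $\rho_i^{(0)}=\rho_i^{(1)}=1$ under both priors, and $\rho_i^{(m)}\le C^m$. Therefore
$$|J_0^{(m)}-J_1^{(m)}|\le C^{m+1}\big(\eta\lambda^{\max(m,2)}+\lambda^{\max(m,m_0+1)}\big),\qquad J_1^{(m)}\ge C^{-m-1}\lambda^m .$$
The $\chi^2$ divergence for one category is consequently at most
$$\sum_{m\ge0}\frac{C^{m+1}}{m!}\big(\eta^2\lambda^{2\max(m,2)-m}+\lambda^{2\max(m,m_0+1)-m}\big)\le C(\eta^2\lambda^2+\lambda^{m_0+1}).$$
So the Kullback–Leibler divergence for all $k$ categories is at most $C(\eta^2n^2/k+n^{1-\delta m_0})$. Pinsker's inequality completes the proof. ∎

For real $b$, put
$$\phi(b)=\int e^{bx_1}F(dx),\qquad h(b)=b\phi'(b)-\phi(b)\log\phi(b).$$
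The ratio $h(b)/\phi(b)$ is the Kullback–Leibler divergence of the $b$-tilt of $F$ from $F$. Under Assumption 2, $h(b)>0$ for $b\ne0$.

**Lemma 6.** *Suppose Assumption 2 holds.*

*(a) Uniformly over probability measures $\sigma$ on $[-B/2,B/2]$, placed on the first coordinate axis, and over $t\in[0,1]$,*
$$I\{F,(1-t)\delta_0+t\sigma\}=t\int h\,d\sigma+O(t^2).$$

*(b) There is a constant $C=C(F,B)$ such that $e_L(h)\ge e^{-CL}$ for all $L\ge1$.*

*Proof.* (a) For this mixture, $z=t(Z_\sigma-1)+O(t^2)$, and the same expansion holds for the gradient. The first term of (2.2) is therefore $t\int(b\phi'-\phi+1)\,d\sigma+O(t^2)$.

Also $\varphi(b\mathbf e_1)=\phi(b)+O(t)$ and $\varphi(0)=1-t\int(\phi-1)\,d\sigma+O(t^2)$. The second integral in (2.2) is therefore $t\int(\phi\log\phi-\phi+1)\,d\sigma+O(t^2)$. Subtracting gives the claim.

(b) The function $\phi$ is entire and of exponential type. Since $X_1$ is not constant, $\log\phi$ is not affine, so $\phi$ has a zero by Hadamard's factorization theorem.

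Choose a closed path from 0 that avoids the zeros of $\phi$ and winds once around exactly one of them. Continue $h$ along this path to a branch $\tilde h$. Because $\phi(0)=1$, we have $|\tilde h(0)-h(0)|\ge2\pi$.

Cover the path by a fixed finite chain of discs on which $\phi$ has no zero, the first being centered at 0. Let $P$ be a best approximation to $h$ of degree at most $L$. By (A1), the continuation of $h-P$ is bounded by $C^L$ on these discs.

Apply the two-constants theorem (Ransford, 1995) on the first disc slit along a real segment, and then the three-circles theorem along the chain. This gives $\theta\in(0,1)$, independent of $L$, such that
$$|\tilde h(0)-P(0)|\le e_L(h)^\theta C^L .$$
The polynomial $P$ is single valued, so $2\pi\le e_L(h)+e_L(h)^\theta C^L$. The claim follows. ∎

**Lemma 7.** *Suppose Assumption 2 holds and $S$ is not a set of uniqueness. There are a nonzero signed measure $\Delta$ and a probability measure $\mu_*$, both supported on a box $[-B_0/2,B_0/2]^d$, with these properties:*

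1. *$Z_\Delta$ and $\nabla Z_\Delta$ vanish on $S\cup\{0\}$;*
2. *$\mu_*\ge t_0|\Delta|$ for some $t_0>0$;*
3. *$I(F,\mu_*+t\Delta)\ne I(F,\mu_*)$ for $0<t\le t_0$.*

*The number $B_0$ depends only on $S$. It can be taken arbitrarily small if $S$ lies in the zero set of a nonzero polynomial.*

*Proof.* Take a nonzero $\Delta_0$ with $Z_{\Delta_0}=0$ on $S$. For some $u>0$, let $\Delta$ be the convolution square of $\Delta_0*(\delta_{u\mathbf e_1}-\delta_0)$. Its transform $Z_{\Delta_0}(x)^2(e^{ux_1}-1)^2$ is not identically zero and has property 1.

If a nonzero polynomial $P$ vanishes on $S$, let $\Delta_0$ have density $P(-\nabla)\chi$ for a smooth bump function $\chi$. Its transform is $P$ times that of $\chi$. The support of $\Delta$ can then be made arbitrarily small. In all cases, fix a box as in the statement that contains the support of $\Delta$.

For a strictly positive $Z\in C(S)$, define
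$$\Phi(Z)=\int\varphi_Z\log\varphi_Z\,d\Delta,\qquad \varphi_Z(\beta)=\int e^{\beta^\top x}Z(x)^{-1}F(dx).$$
By property 1 and (2.2), $I(F,\mu+t\Delta)-I(F,\mu)=-t\Phi(Z_\mu)$ whenever $\mu\ge t|\Delta|$. Since $\int\varphi_Z\,d\Delta=0$, we also have $\Phi(aZ)=\Phi(Z)/a$ for $a>0$.

Suppose that no suitable $\mu_*$ exists. By scaling and continuity, $\Phi(Z_\sigma)=0$ for every nonzero positive measure $\sigma$ on the box.

Now let $\sigma=\sigma_+-\sigma_-$ be a signed measure on the box with $Z_\sigma>0$ on $S$. The function $\tau\mapsto\Phi(Z_\sigma+\tau Z_{\sigma_-})$ is real analytic on a neighborhood of $[0,\infty)$ and vanishes for $\tau\ge1$. Hence $\Phi(Z_\sigma)=0$.

Transforms of signed measures on the box are dense in $C(S)$, because their closure contains all polynomials. Thus $\Phi(Z)=0$ for every strictly positive $Z\in C(S)$.

Choose affinely independent points $x^0,\dots,x^d\in S$. For any $a\in[0,\infty)^d$, measures of the form $F/Z$ approximate $\delta_{x^0}+\sum_{l=1}^da_l\delta_{x^l}$ weakly. Put $y_l(\beta)=e^{\beta^\top(x^l-x^0)}$. Passing to the limit gives $\int\varphi\log\varphi\,d\Delta=0$ for $\varphi=e^{\beta^\top x^0}(1+a^\top y)$. The term $(\beta^\top x^0)\varphi$ integrates to zero, because $\nabla Z_\Delta=0$ on $S$. Therefore
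$$\int e^{\beta^\top x^0}(1+a^\top y)\log(1+a^\top y)\,\Delta(d\beta)=0\qquad\text{for all }a\in[0,\infty)^d .$$

Every Taylor coefficient of $(1+v)\log(1+v)$ of positive order is nonzero, and $Z_\Delta(x^0)=0$. Expanding at $a=0$ shows that $e^{\beta^\top x^0}\Delta(d\beta)$ annihilates every polynomial in $y$. The map $\beta\mapsto y$ is injective, so the Stone–Weierstrass theorem gives $\Delta=0$. This is a contradiction. ∎

### S2. Proofs of the Main Results

**Proof of Proposition 1.** We have $\log K_{\mu,\nu}=\log Z_\nu(x+x')-z_\mu(x)-z_\mu(x')$. The operator $\nabla_{x'}-\nabla_x$ annihilates the first term and leaves $\nabla z_\mu(x)-\nabla z_\mu(x')$. Since $\nabla z_\mu(0)=0$, (3.3) follows. Together with $z_\mu(0)=0$, it determines $Z_\mu$, and hence $\mu$. ∎

**Proof of Proposition 2.** If the categories with $n\pi_j\ge1$ have total probability at least $1/2$, then $N_n\ge n/2$. Otherwise the remaining categories have total probability at least $1/2$, and the Cauchy–Schwarz inequality gives $N_n\ge n^2/(4k)$. ∎

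**Proof of Theorem 2.** By Lemmas 1 and 2, with probability at least $1-C/N$,
$$\|K_{\hat\mu,\hat\nu}-K_0\|_F\le\varepsilon:=C(\log N)^{(d+1)/2}N^{-1/2}. \tag{S3}$$
All three losses are bounded, so the complementary event contributes at most $C/N$ to each risk. Since $D_{1/\varepsilon}\asymp D_N$, Lemma 4(b) gives the bounds for $z$ and $\mu$.

For $I$, use (S1) to replace $F_n$ by $F$, and then use (2.2). With $\varphi=\varphi_{F,\mu}$,
$$|\hat I-I|\le CW_1(F_n,F)+C\sup_Q\big(|\hat z-z|+\|\nabla\hat z-\nabla z\|\big)+\Big|\int\varphi\log\varphi\,d(\hat\mu-\mu)\Big| .$$
By (S2), $\varphi\log\varphi$ is holomorphic and bounded on $\Omega$. Lemma 4(b) bounds the last two terms by $Ce^{-cD_N}$ on the event (S3). The first term has mean at most $CN^{-1/(d+2)}$, by (A5) and $N\le n$. For large $N_0$, the factor $C$ can be absorbed by decreasing $c$. ∎

**A reduction for the lower bounds.** Let $\mu_i$ be the measure $\int w\delta_\beta\,d\Pi_i$, normalized to have mass one and translated to have mean zero. Under prior $i$, the slope distribution of the random model converges to $\mu_i$ in $W_1$, in probability, as $k\to\infty$. If $w\equiv1$ and the slopes lie on a segment, the expected distance is at most $Ck^{-1/2}$ by (A5). By (S1), the same statements hold for $z$ and $I$.

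Suppose that:

- $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/2$;
- the values of the target at $\mu_0$ and $\mu_1$ are at distance at least $g$;
- under each prior $i$, the target is within $g/4$ of its value at $\mu_i$ with probability at least $7/8$.

The test that selects the value nearer to a given estimator has error probabilities summing to at least $1/2$. So under one of the priors, the estimator errs by at least $g/4$ with probability at least $1/8$. Hence
$$\text{every estimator has maximal risk at least } g/32 \text{ over }\mathcal P_k(F). \tag{S4}$$

**Proof of Theorem 3.** Take $w\equiv1$ and slopes on the first coordinate axis. Then $\rho_i^{(m)}=Z_i(x_1+\dots+x_m)/\prod_lZ_i(x_l)$, so
$$\eta\le C\sup_{m_0Q}|Z_0-Z_1| . \tag{S5}$$
Since $n\ge N\ge N_0$, the term $o(1)$ in Lemma 5 is small when $N_0$ is large. Each gap $g$ below is at least $cN^{-1/2}$. Hence $k^{-1/2}/g\le Cn/k\le Cn^{-\delta}$, which gives the concentration needed for (S4). It remains to exhibit the gaps while keeping $\eta\sqrt N$ small.

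*The log-partition function.* Use the slope laws
$$\delta_0\qquad\text{and}\qquad(1-t)\delta_0+\tfrac t2(\delta_{B/2}+\delta_{-B/2}). \tag{S6}$$
By (S5), $\eta\le Ct$. The two values of $z(\mathbf e_1)$ differ by $\log[1+t\{\cosh(B/2)-1\}]\ge ct$. Take $t=c_1N^{-1/2}$ with $c_1$ small.

*The slope distribution.* Put $L=\lceil D_N\rceil$. If two slope laws have equal moments up to order $L$, then (S5) and Taylor's theorem give
$$\eta\le C^L/L!=N^{-1+o(1)}.$$
So $\eta\sqrt N$ is small for large $N$. Take the two measures given by (A3) for the absolute value function. They have equal means, and their $W_1$ distance is at least $c/L$.

*The explained deviance.* With the same $L$, take $\sigma_0,\sigma_1$ from (A3) for the function $h$. Use the slope laws $(1-t)\delta_0+t\sigma_i$, where $t=c_1e_L(h)$ and $c_1$ is small. Their moments agree up to order $L$, so $\eta\sqrt N$ is again small. By Lemma 6, the two values of $I$ differ by at least
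$$2te_L(h)-Ct^2\ge c_1e_L(h)^2\ge e^{-CD_N}.$$

In each case, (S4) gives the stated bound. ∎

**Proof of Theorem 1(a).** If $k_n=o(n^2)$, then $N_n\to\infty$ uniformly over $\mathcal P_{k_n}(F)$, by Proposition 2. Lemmas 1, 2 and 4(a) give $E\,W_1(\hat\mu,\mu)\to0$ uniformly. By (S1) and (A5), also $E|\hat I-I|\to0$ uniformly.

Otherwise $k_n\ge c_2n^2$ along a subsequence, for some $c_2>0$. Take $\delta=1/2$, $w\equiv1$, and the slope laws (S6) with a fixed small $t>0$. Lemma 5 gives
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le Ct/\sqrt{c_2}+o(1)\le1/2 .$$
The two slope distributions differ. By Lemma 6(a) and $h(\pm B/2)>0$, so do the two values of $I$. By (S4), the maximal risks do not tend to zero. ∎

**Proof of Theorem 1(b).** We first prove the negative statement. Take $\Delta$, $\mu_*$ and $B_0$ from Lemma 7, and let $B\ge B_0$. By invertibility of the Vandermonde matrix, there is a signed measure $\kappa$ on $\{1,\dots,m_0+1\}$ with
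$$\int w\,d\kappa=1,\qquad \int w^m\,d\kappa=0\quad\text{for }m=0,2,3,\dots,m_0 .$$
Let $\Pi_0$ be the product of the uniform law on $\{1,\dots,m_0+1\}$ and $\mu_*$. Let
$$\Pi_1=\Pi_0+t\,\kappa\otimes\Delta .$$
For a fixed small $t>0$, this is a probability measure.

We have $Z_1-Z_0=tZ_\Delta=0$ on $S$. The numerators of $\rho_0^{(m)}$ and $\rho_1^{(m)}$ agree for $2\le m\le m_0$, by the choice of $\kappa$. Hence $\eta=0$, and $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\to0$ by Lemma 5.

Before centering, the two limiting slope distributions are $\mu_*$ and $\mu_*+(t/\bar w)\Delta$, where $\bar w=(m_0+2)/2$. They are distinct and have equal means. By Lemma 7, they give different values of $I$. Neither gap depends on $n$, so (S4) shows that neither target is estimable.

We now suppose $k=o(n)$ and construct a consistent estimator. Condition on all the labels. Let $n_{(j)}$ and $\bar x_j$ be the count and the covariate mean of an observed category $j$. Let $j_0$ be a most frequent label, so that $n_{(j_0)}\ge n/k$.

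Let $\psi$ be the log-Laplace transform of the law of $X$ given $Y=j_0$, and let $\hat\psi$ be its empirical version. Put $\gamma_j=\beta_j-\beta_{j_0}\in2\mathcal B$. Then
$$E(X\mid Y=j)=\nabla\psi(\gamma_j),\qquad p_j\propto\pi_je^{-\psi(\gamma_j)}.$$
All the relevant tilts have densities with respect to $F$ that are bounded above and below. By Assumption 2, $\psi$ is therefore strongly convex on $2\mathcal B$, uniformly over models.

Let $\hat\gamma_j$ maximize $\gamma^\top\bar x_j-\hat\psi(\gamma)$ over $2\mathcal B$. Strong convexity gives
$$\|\hat\gamma_j-\gamma_j\|^2\le C\Big\{\|\bar x_j-\nabla\psi(\gamma_j)\|+\sup_{2\mathcal B}|\hat\psi-\psi|\Big\}.$$
By (A5), the supremum has conditional mean at most $C(k/n)^{1/(d+2)}$. The average of the first term, with weights $n_{(j)}/n$, has conditional mean at most $C\sum_j\sqrt{n_{(j)}}/n\le C\sqrt{k/n}$. Both bounds tend to zero.

Also, by (A5), the empirical law of $\beta_{Y_1},\dots,\beta_{Y_n}$ approaches $\sum_j\pi_j\delta_{\beta_j}$ in $W_1$, uniformly over models. It follows that the measure
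$$\sum_jn_{(j)}e^{-\hat\psi(\hat\gamma_j)}\delta_{\hat\gamma_j},$$
normalized and centered, is uniformly consistent for $\mu$. By (S1), substituting it and $F_n$ into (2.2) gives a uniformly consistent estimator of $I$. ∎

**Proof of Corollary 2.** The slope of a drawn category has law $\varphi\,d\mu$. Integrating the class-conditional densities against this law shows that the posterior probability of draw $l$ is $\Psi(s_l,x)/\sum_{l'}\Psi(s_{l'},x)$. The numerator and denominator of $\Psi$ are bounded above and below by constants depending on $m$. Hence the excess error of the plug-in rule is at most $C_m\sup|\hat\Psi-\Psi|$.

By (S2), both integrands in $\Psi$ are holomorphic and bounded by $C_m$ on $\Omega$. On the event (S3), Lemma 4(b) shows that replacing $\mu$ by $\hat\mu$ changes each integral by at most $C_me^{-cD_N}$. Replacing $\varphi$ by $\varphi_{F_n,\hat\mu}$ changes it by at most $C_m\{\sup_Q|\hat z-z|+W_1(F_n,F)\}$. Taking expectations as in the proof of Theorem 2 completes the argument. ∎
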